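# Bounds on the Number of Weights in Superpositions of a Sigmoidal Function

Claude

*Autonomous unpublished manuscript*

***Abstract*—For functions of $d$ variables with a bounded first Fourier moment, Barron obtained $L_2$ error $\epsilon$ with one layer of order $\epsilon^{-2}$ sigmoidal nodes, and hence with order $d\epsilon^{-2}$ weights. Here the least number of nonzero weights is determined to within powers of $\ln(1/\epsilon)$, in the worst case over the function and the input distribution, for small $\epsilon$ and $d\ge100\ln(1/\epsilon)$. On the Euclidean ball and on the cube it is $\epsilon^{-2}\min\{\sqrt d,1/\epsilon\}$. The corresponding order is found for every $l_p$ ball, and the full factor $d$ is needed only for $p=1$. The upper bound holds for every sigmoid. The lower bound holds for the unit step with unrestricted parameters, and for the logistic and similar sigmoids with outer coefficients polynomial in $1/\epsilon$. For the unit step on the Euclidean ball with $d\ge\epsilon^{-2}$, the order is exactly $\epsilon^{-3}$. In contrast, sinusoidal nodes need only $O(\epsilon^{-2}\ln^2(1/\epsilon))$ weights on the ball and the cube.**

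***Index Terms*—Artificial neural networks, approximation of functions, sparse connections, Fourier analysis, lower bounds.**

## I. Introduction

A sigmoidal function $\phi$ is a bounded measurable function on the line with limits $0$ at $-\infty$ and $1$ at $+\infty$. Barron [1] studied approximation by networks

$$g(x)=c_0+\sum_{k=1}^n c_k\phi(a_k\cdot x+b_k),\qquad x\in\mathbf R^d. \tag{1}$$

He showed that if $\int|\omega||\tilde f(\omega)|\,d\omega\le1$, then $O(\epsilon^{-2})$ nodes approximate $f$ to within $\epsilon$ in $L_2(\mu)$, for any probability measure $\mu$ on the unit ball. A principal conclusion of [1] is that the number of parameters, of order $nd$, remains moderate in high dimensions. This paper determines how much further that number can be reduced.

Write $|a|_0$ for the number of nonzero coordinates of $a$. The *number of weights* of the network (1) is

$$w(g)=\sum_{k=1}^n|a_k|_0 .$$

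Nodes with $a_k=0$ are absorbed in $c_0$. Thus $n\le w(g)$, and the total number of nonzero parameters lies between $w(g)$ and $3w(g)+1$. The number of nodes and the pattern of connections may be chosen freely.

The following case illustrates the results.

*Proposition 1:* Consider functions with first Fourier moment at most one, and probability measures on the Euclidean unit ball.

a) For every sigmoid and $0<\epsilon\le1/2$, error $\epsilon$ is achieved with $O(\epsilon^{-2})$ nodes, with $\sum_{k\ge1}|c_k|=O(1)$, and with

$$w(g)=O\big(\epsilon^{-2}\min\{\sqrt d\,\ln^3(1/\epsilon),\ 1/\epsilon\}\big).$$

b) Let $\phi$ be the unit step, let $\epsilon$ be sufficiently small, and let $d\ge100\ln(1/\epsilon)$. For some such function and measure, every network with error at most $\epsilon$ has

$$w(g)=\Omega\big(\epsilon^{-2}\min\{\sqrt d,\ 1/\epsilon\}/\ln^{10}(1/\epsilon)\big).$$

If $d\ge\epsilon^{-2}$, this improves to $\Omega(\epsilon^{-3})$.

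All the constants are absolute.

Thus, apart from logarithmic factors, the $nd$ parameters of [1] can be replaced by $n\sqrt{\min\{d,n\}}$, and in the setting of b) by no fewer.

## II. Discussion

The exponents have a simple heuristic explanation. A sinusoid of frequency $R$ may have amplitude $1/R$, so about $(R\epsilon)^{-2}$ such sinusoids can matter at accuracy $\epsilon$. Each calls for about $R$ sigmoids, one for each oscillation. Each of these sigmoids must compute the phase $\omega\cdot x$ to within a constant, which takes about $\min\{R^2,d\}$ coordinates. The product of these three numbers is largest, over $R\le1/\epsilon$, at $R=\min\{\sqrt d,1/\epsilon\}$. The upper bound must remove the bias caused by reading few coordinates. The lower bound must exclude sharing and cancellation among nodes.

Most refinements of [1] concern the number of nodes; see Barron [2], Makovoz [3], and Siegel and Xu [4]. By [1], a lower bound on that number cannot exceed order $\epsilon^{-2}$. Weights and bits have been bounded below by entropy and counting arguments [5]–[7]. For the present class these arguments give exponents of $1/\epsilon$ below $2$, with constants that depend on $d$.

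The closest earlier work is that of Klusowski and Barron [8], who sample the coordinates of the inner weights. On the cube, under a *third* moment condition, they obtain error $n^{-1/2}$ from $n$ squared rectified linear units with $\sqrt n$ inputs each, together with a quadratic term. Their lower bounds concern the number of terms. The upper bound here needs only the first moment, permits every sigmoid and every $l_p$ ball, and gives the dependence on $d$. I know of no earlier lower bound of the order obtained here.

Lower bounds on connections are also studied for Boolean circuits. Paturi and Saks [9] and Li, Reichman, Williams, and Wu [10] show that parity on $d$ bits needs nearly $d^2$ wires in depth two with polynomial weights. Parity has first moment of order $d$, so this again corresponds to $\epsilon^{-2}$.

Several ideas are borrowed.

- The upper bounds use Maurey's sampling argument as in [1], stratification as in [3] and [8], and coordinate sampling as in [8].
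- Bias is removed by Richardson extrapolation with bounded coefficients, a device also used in [11]. Section VIII uses the multilevel Monte Carlo method [12].
- The fact that a ridge function responds only to frequencies near one line underlies the lower bound of Eldan and Shamir [13].
- Wang [14] counts cells of directions and biases, in fixed dimension and with a fixed coefficient budget. Piecewise polynomial approximation of the logistic function is used in [10].

## III. Context and Statement of the Theorems

Let $B_p=\{x\in\mathbf R^d:|x|_p\le1\}$, where $1\le p\le\infty$, and let $1/p+1/q=1$. Following [1, Sections III and V], let $\Gamma_p$ consist of the real functions on $B_p$ of the form

$$f(x)=f(0)+\int(e^{i\omega\cdot x}-1)\tilde F(d\omega),\qquad \int|\omega|_q\,|\tilde F|(d\omega)\le1 .$$

Other radii and other bounds on the moment follow by scaling. The *error* of $g$ is $\|f-g\|_{L_2(\mu)}$, where $\mu$ is a probability measure on $B_p$. The *coefficient sum* of $g$ is $\sum_{k\ge1}|c_k|$. Set

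$$s=\max\{2,q\},\qquad D=\min\{d^{1-1/s},\epsilon^{1-s}\},\qquad D^+=\min\{d^{1-1/s}\ln^3(1/\epsilon),\epsilon^{1-s}\}.$$

For $p=1$, read $\epsilon^{1-s}=\infty$, so that $D=d$. For all $p\ge2$, $D=\min\{\sqrt d,1/\epsilon\}$.

The letter $\kappa$ denotes positive constants that may change from line to line. They never depend on $d$, $\epsilon$, $f$, or $\mu$.

*Theorem 1:* For every sigmoid $\phi$, every $f\in\Gamma_p$, every $\mu$, and $0<\epsilon\le1/2$, there is a network with error at most $\epsilon$, at most $\kappa\epsilon^{-2}$ nodes, coefficient sum at most $\kappa$, and

$$w(g)\le\kappa\epsilon^{-2}D^+.$$

The constant depends only on $p$.

*Theorem 2:* Let $1<p\le2$, and let $\phi$ be piecewise polynomial with finitely many pieces. For $\epsilon\le1/300$ and $d\ge\epsilon^{-q}$, there are $f\in\Gamma_p$ and $\mu$ such that every network with error at most $\epsilon$ satisfies

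$$w(g)\ge\epsilon^{-q-1}/\kappa .$$

The constant depends only on $p$ and $\phi$.

For piecewise polynomial sigmoids in this range, Theorems 1 and 2 agree to within a constant factor.

A sigmoid is called *regular*, with constant $A\ge1$, if $|\phi|\le A$ and the following holds. For each integer $m\ge1$ there is a piecewise polynomial of degree less than $m$, with at most $Am$ breakpoints, that is within $Ae^{-m/A}$ of $\phi$ off the breakpoints.

Piecewise polynomial sigmoids are regular, and the unit step $1_{\{z\ge0\}}$ has $A=1$. The logistic and normal distribution functions are also regular. They are bounded and analytic for $|\mathrm{Im}\,z|\le1$, so one may use Taylor polynomials about the midpoints of the unit intervals in $[-m,m]$, and constants outside.

*Theorem 3:* Fix $1\le p\le\infty$, a regular sigmoid $\phi$, and $\beta>0$. There are positive constants $\epsilon_0$ and $\kappa$ with the following property. For $\epsilon\le\epsilon_0$ and $d\ge100\ln(1/\epsilon)$, there are $f\in\Gamma_p$ and $\mu$ such that every network with error at most $\epsilon$ and coefficient sum at most $\epsilon^{-\beta}$ satisfies

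$$w(g)\ge\frac{\epsilon^{-2}D}{\kappa\ln^{\alpha}(1/\epsilon)}. \tag{2}$$

Here $\alpha=3s+4$ for $p>1$, and $\alpha=7$ for $p=1$. If $\phi$ is the unit step, (2) holds with no restriction on the coefficient sum.

The inner parameters $a_k,b_k$ are unrestricted throughout. Some lower limit on $d$ is necessary, since $O(1/\epsilon)$ steps suffice when $d=1$.

## IV. Analysis of the Upper Bound

The first lemma replaces a sinusoid by a bounded random staircase. The second replaces a frequency by a sparse random one.

*Lemma 1:* Let $H\ge1$ be an integer, let $U$ be uniform on $[0,1]$, and set

$$S(z)=\cos(\theta-H)-\sum_{j=-H}^{H-1}\sin(j+U+\theta)\,1_{\{z\ge j+U\}}.$$

Then $|S(z)|\le4$ and $|ES(z)|\le1$ for all $z$, and $ES(z)=\cos(z+\theta)$ for $|z|\le H$.

*Proof:* A sum of $\sin(j+U+\theta)$ over consecutive integers has magnitude at most $1/\sin(1/2)<3$. Also,

$$ES(z)=\cos(\theta-H)-\int_{-H}^H\sin(v+\theta)1_{\{v\le z\}}\,dv=\cos(\bar z+\theta),$$

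where $\bar z$ is the point of $[-H,H]$ nearest to $z$. □

*Lemma 2:* Let $R=|\omega|_q\ge1$ and $0<\epsilon\le1/2$. There are a random vector $\omega'$ and a random real number $\lambda$, with $|\lambda|\le2$ and $E|\omega'|_0\le\kappa RD^+$, such that for every $x\in B_p$ the variable $\Delta=(\omega'-\omega)\cdot x$ satisfies

$$|E\lambda e^{i\Delta}-1|\le8R\epsilon,\qquad P\{|\Delta|>1\}\le4R\epsilon . \tag{3}$$

*Proof:* By discarding coordinates and changing signs, assume that all $\omega_j>0$.

If $p>2$, put $\rho_j=(\omega_j/R)^{1-q/2}$. The vector $(\omega_j/\rho_j)$ has Euclidean norm $R$. By Hölder's inequality, $(\rho_jx_j)\in B_2$ whenever $x\in B_p$. This diagonal change of variables preserves $\omega\cdot x$ and supports, so it reduces the problem to $p=2$.

Assume therefore that $p\le2$. Then $s=q$ and $|x|_2\le1$. There is one construction for each term in $D^+$.

*First construction* ($p>1$). For $J>0$, put $u_j=\min\{1,J\omega_j^q/R^q\}$. Independently for each $j$, let $\omega'_j=\omega_j/u_j$ with probability $u_j$, and $\omega_j'=0$ otherwise. Take $\lambda=1$. Then $E|\omega'|_0\le J$ and $E\Delta=0$.

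The von Bahr–Esseen inequality [15] states that $E|\sum X_j|^p\le2\sum E|X_j|^p$ for independent centered variables and $1\le p\le2$. Since $q(p-1)=p$, it gives

$$E|\Delta|^p\le4\sum_{u_j<1}|\omega_jx_j|^pu_j^{1-p}\le4R^pJ^{1-p}. \tag{4}$$

For $J=R\epsilon^{1-q}$, the right side is $4R\epsilon$. Now (3) follows from $|e^{i\Delta}-1-i\Delta|\le2|\Delta|^p$ and Markov's inequality.

*Second construction.* Let $m=\lceil\log_2(1/\epsilon)\rceil+1$ and $I=\{j:\omega_j\le1/m\}$. Fix $0<h\le1$ for the moment. For $j\notin I$, keep $\omega'_j=\omega_j$. For $j\in I$, put $\omega_j'=hN_j/m$, where the $N_j$ are independent Poisson variables with means $m\omega_j/h$. Then

$$E|\omega'|_0\le m|\omega|_1/h\le mRd^{1-1/q}/h. \tag{5}$$

Using $|e^z-1-z|\le|z|^2$ for $|z|\le1$, one finds

$$Ee^{\pm m\Delta}=\exp\sum_{j\in I}\frac{m\omega_j}{h}\big(e^{\pm hx_j}-1\mp hx_j\big)\le e .$$

Hence $P\{|\Delta|>1\}\le2e^{1-m}\le2\epsilon$. Similarly,

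$$\chi(h):=Ee^{i\Delta}=\exp\sum_{j\in I}\frac{m\omega_j}{h}\big(e^{ihx_j/m}-1-ihx_j/m\big).$$

This is an entire function of $h$, with $\chi(0)=1$ and $|\chi(h)|\le e^{1/2}<2$ for complex $|h|\le2$. Its Taylor polynomial of degree $m$ therefore approximates it to within $2^{1-m}\le\epsilon$ on $[0,1]$.

For real polynomials $P$ of degree at most $m$, A. A. Markov's inequality [16] states that $\max_{[0,1]}|P'|\le2m^2\max_{[0,1]}|P|$. It follows that

$$|P(0)|\le2\max_{[1/(4m^2),\,1]}|P|.$$

By the Hahn–Banach and Riesz theorems, there is a signed measure $\sigma$ on $[1/(4m^2),1]$, of total variation $\|\sigma\|\le2$, with $\int P\,d\sigma=P(0)$ for all such $P$. By linearity this also holds for complex polynomials of degree at most $m$. The measure does not depend on $x$.

Now draw $h$ from $|\sigma|/\|\sigma\|$, and let $\lambda$ be $\|\sigma\|$ times the sign of $\sigma$ at $h$. Then $|E\lambda e^{i\Delta}-1|=|\int\chi\,d\sigma-1|\le2\epsilon$. By (5), $E|\omega'|_0\le4m^3Rd^{1-1/q}$. □

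*Proof of Theorem 1:* First it is shown that on $B_p$ there is a representation

$$f(x)=c+V\,E\big[R^{-1}\cos(\omega\cdot x+\theta)\big],\qquad R=|\omega|_q\ge1, \tag{6}$$

with random $(\omega,\theta)$ and a constant $0\le V\le\kappa$. By definition, $f-f(0)$ is the integral of $\cos(\omega\cdot x+\theta)-\cos\theta$ against $|\tilde F|$, where $\theta$ is the phase. Only the frequencies with $0<R<1$ need attention.

For these, the function $(\cos(Rz+\theta)-\cos\theta)/R$ and its first three derivatives are bounded by $2$ on $[-2,2]$. Multiply it by a fixed smooth cutoff that equals one on $[-1,1]$ and vanishes near $\pm2$. The Fourier series of period $4$ then has a bounded constant term, and coefficients $O(j^{-3})$ at the frequencies $j\pi/2\ge1$. Substitute $z=\omega\cdot x/R$ and multiply by $R$. The original term becomes a constant of size $O(R)$ plus sinusoids of total first moment $O(R)$. Integration and normalization give (6).

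Draw $(\omega,\theta)$ as in (6). Given this pair, draw independently:

- $(\lambda,\omega')$ from Lemma 2;
- $S$ from Lemma 1, with $H=\lceil R\rceil+1\le3R$;
- a variable $Z\in\{0,1\}$ with mean $R^{-2}$.

Define the random step network

$$G(x)=ZVR\lambda\,S(\omega'\cdot x).$$

If $|\Delta|\le1$, then $|\omega'\cdot x|\le H$. So, given $(\omega,\theta)$, the mean of $\lambda S(\omega'\cdot x)$ is within $8R\epsilon+16R\epsilon$ of $\cos(\omega\cdot x+\theta)$. Consequently, for all $x\in B_p$,

$$|c+EG(x)-f(x)|\le24V\epsilon,\qquad EG(x)^2\le64V^2 .$$

The staircase has at most $6R$ nodes and is retained with probability $R^{-2}$. Hence the expected number of nodes of $G$ is at most $6$, its expected coefficient sum is at most $12V$, and $Ew(G)\le\kappa D^+$.

Let $g$ be $c$ plus the average of $\lceil\epsilon^{-2}\rceil$ independent copies of $G$. Its squared error, number of nodes, coefficient sum, and number of weights have expectations at most $\kappa\epsilon^2$, $\kappa\epsilon^{-2}$, $\kappa$, and $\kappa\epsilon^{-2}D^+$, respectively. With positive probability, none of the four exceeds five times its bound.

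Finally, $\phi(\tau z+\sqrt\tau)\to1_{\{z\ge0\}}$ boundedly for every $z$ as $\tau\to\infty$. The steps may therefore be replaced by sigmoids with an arbitrarily small change in the error and no change in the other three quantities. Replacing $\epsilon$ by a fixed fraction of itself completes the proof. □

## V. A Lower Bound Without Logarithmic Factors

The following lemma converts a lower bound on nodes into a lower bound on weights. Write $x=(z,x')$, where $x'\in\mathbf R^J$, and let $e_1,\dots,e_J$ be the coordinate vectors of $\mathbf R^J$.

*Lemma 3:* Let $f(x)=a\Psi(z)\sin(\pi\sum_ix'_i)$, with $a>0$. Under $\mu$, let $z$ have distribution $\nu$, and let $x'$ be independent of $z$ and uniform on the points $\pm e_i/2$. Suppose that $n_i$ nodes of $g$ have a nonzero weight on $x_i'$. Then

$$g_i(z)=\frac{g(z,e_i/2)-g(z,-e_i/2)}{2a}$$

is a network with at most $2n_i$ nodes and with coefficient sum at most $1/a$ times that of $g$. Moreover,

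$$\sum_in_i\le w(g),\qquad \frac1J\sum_i\|\Psi-g_i\|^2_{L_2(\nu)}\le a^{-2}\|f-g\|^2_{L_2(\mu)}.$$

*Proof:* Nodes that do not use $x_i'$ cancel in the difference. The last inequality follows from $f(z,\pm e_i/2)=\pm a\Psi(z)$ and $((u-v)/2)^2\le(u^2+v^2)/2$. □

*Proof of Theorem 2:* Let $R=\lfloor1/(100\epsilon)\rfloor\ge3$ and $J=\lfloor R^q\rfloor\le d-1$. Apply Lemma 3 with $z$ uniform on $[0,1/2]$, $\Psi(z)=\sin(2\pi Rz)$, and $a=10\epsilon$. Unused coordinates are set to zero. The first moment of $f$ is at most $10\epsilon(2\pi R+\pi J^{1/q})\le1$.

If $g$ has error at most $\epsilon$, then $\|\Psi-g_i\|^2\le1/50$ for at least half of the indices $i$. Fix such an $i$. Then $n_i\ge1$, since $\|\Psi\|^2=1/2$.

The function $\Psi$ has $R$ half periods. Call one of them bad if $g_i\Psi\le0$ almost everywhere on it. Each bad half period contributes at least $1/(2R)$ to the squared error, so at most $R/25$ are bad. Hence $g_i$ changes sign at least $R-1-2R/25\ge R/2$ times.

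On the other hand, $g_i$ has $O(n_i)$ polynomial pieces of bounded degree, and so $O(n_i)$ changes of sign. Thus $n_i\ge R/\kappa$. Summing over these indices gives $w(g)\ge JR/\kappa\ge\epsilon^{-q-1}/\kappa$. □

## VI. Lower Bounds Jointly in Dimension and Accuracy

Theorem 3 is deduced from a problem in Gaussian variables $(t,y)\in\mathbf R\times\mathbf R^r$. Fix a regular sigmoid with constant $A$, taking $A=1$ for the unit step. Let $M\ge2$, and let the positive integers $K,r,m$ and the real number $R$ satisfy

$$K,r\le M,\qquad K\le e^{r/16},\qquad m\ge\kappa_0\ln M,\qquad R\ge4m. \tag{7}$$

Here $\kappa_0\ge32$ is a sufficiently large constant depending only on $A$.

Choose $\xi_1,\dots,\xi_K\in\mathbf R^r$ with entries $\pm10\sqrt{m/r}$, so that $|\xi_j|^2=100m$, and with $|\xi_j\cdot\xi_l|\le50m$ for $j\ne l$. Such vectors exist, because by Hoeffding's inequality random signs fail with probability at most $K(K-1)e^{-r/8}<1$. Define

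$$\Psi(t,y)=K^{-1/2}\cos(Rt)\sum_{j=1}^K\cos(\xi_j\cdot y).$$

Let $\gamma$ and $\gamma'$ be the centered Gaussian measures on $\mathbf R^{1+r}$ with covariances $I$ and $mI$, and let $Q=[-2m,2m]^{1+r}$. Then

$$\gamma(Q^c)\le\gamma'(Q^c)\le2(r+1)e^{-2m}. \tag{8}$$

Let $\nu$ be $(\gamma+\gamma')/2$ conditioned on $Q$. The component $\gamma'$ is used only in Section VII.

A node $\phi(a_0t+a\cdot y+b)$ is *aligned with $j$* if $\xi_j$ is within distance $2\sqrt m$ of the span of $a$. The lines through different $\xi_j$ make angles of at least $60^\circ$, so a node is aligned with at most one $j$. Each zero coordinate of $a$ contributes $100m/r$ to the squared distance. Therefore *an aligned node has at least $r/2$ nonzero weights*.

*Lemma 4:* Assume (7) and $\|\Psi-g\|_{L_2(\nu)}\le1/100$. Suppose that either

a) $g$ has coefficient sum at most $M$, or

b) $\phi$ is the unit step and $g$ has at most $M$ nodes.

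Then $g$ has more than $KR/(10^4Am^2)$ aligned nodes.

The proof uses tests that select one direction $\xi_j$ and one short interval of $t$. With $Y$ standard Gaussian in $\mathbf R^r$, put

$$h_j(t)=E\,h(t,Y)\cos(\xi_j\cdot Y),\qquad Tu(t)=2^{-m}\sum_{l=0}^m(-1)^l\binom ml u(t+l\pi/R).$$

The operator $T$ fixes $\cos Rt$ and annihilates polynomials of degree less than $m$. It satisfies $|Tu|\le\sup|u|$ and $|Tu|\le(\pi/(2R))^m\sup|u^{(m)}|$.

*Lemma 5:* Let $\psi(t,y)=\phi(a_0t+a\cdot y+b)$, and put $\tau=3Ae^{-m/A}$. If $\psi$ is not aligned with $j$, then $|T\psi_j(t)|\le\tau$ for all $t$. If it is aligned with $j$, the same bound holds outside a set of length at most $208Am^2/R$.

*Proof:* In $E\psi(t,Y)e^{i\xi_j\cdot Y}$, integrate first over the directions orthogonal to $a$. This gives the factor $e^{-\rho^2/2}$, where $\rho$ is the distance from $\xi_j$ to the span of $a$. For a node that is not aligned, it follows that $|\psi_j|\le Ae^{-2m}$.

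Suppose the node is aligned. If $a_0=0$, then $T\psi_j=0$. Otherwise write $\psi(t,Y)=\phi_0(t+\sigma Z)$, where $\phi_0(v)=\phi(a_0v+b)$, $\sigma=|a|/|a_0|$, and $Z$ is standard normal with density $\varphi$. There are two cases.

First let $\sigma\ge50\sqrt m/R$. Up to the factor $e^{-\rho^2/2}$, $\psi_j(t)$ is the real part of

$$\int\phi_0(\sigma v)\,\zeta(v-t/\sigma)\,dv,\qquad \zeta(v)=e^{i\vartheta v}\varphi(v),$$

for some $|\vartheta|\le10\sqrt m$. The $L_2$ norms of the Hermite polynomials give $\|\varphi^{(l)}\|_1\le\sqrt{l!}\le m^{l/2}$ for $l\le m$. By Leibniz's rule, $\|\zeta^{(m)}\|_1\le(11\sqrt m)^m$. Therefore, for all $t$,

$$|T\psi_j(t)|\le A\left(\frac{11\pi\sqrt m}{2R\sigma}\right)^m\le Ae^{-m}.$$

Now let $\sigma<50\sqrt m/R$. Then $|\sigma Z|\le100m/R$ except with probability $2e^{-2m}$. By regularity, $\phi_0$ is within $Ae^{-m/A}$ of a piecewise polynomial of degree less than $m$ with at most $Am$ breakpoints. Exclude those $t$ within $104m/R$ of a breakpoint. For any other $t$, when $|\sigma Z|\le100m/R$, the points $t+\sigma Z+l\pi/R$ with $0\le l\le m$ all lie in one piece. Thus $|T\psi_j(t)|\le Ae^{-m/A}+2Ae^{-2m}\le\tau$. □

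*Proof of Lemma 4:* Define the seminorm

$$[h]=K^{-1/2}\sum_{j=1}^K\int_0^1|Th_j(t)|\,dt .$$

The Gram matrix of the functions $\cos(\xi_j\cdot Y)$ has the positive entries

$$\tfrac12\big(e^{-|\xi_j-\xi_l|^2/2}+e^{-|\xi_j+\xi_l|^2/2}\big).$$

Its row sums lie between $1/2$ and $1/2+Ke^{-50m}\le1$. Consequently,

$$\sum_jh_j(t)^2\le Eh(t,Y)^2,\qquad |T\Psi_j(t)|\ge\frac{|\cos Rt|}{2\sqrt K}. \tag{9}$$

The shifts in $T$ lie in $[0,1]$, and the standard normal density exceeds $1/19$ on $[0,2]$. With (9) and the Cauchy–Schwarz inequality, this gives

$$[h]\le5\|h\|_{L_2(\gamma)},\qquad [h]\le19\sqrt K\,\|h\|_{L_1(\gamma)}. \tag{10}$$

The argument requires a network $g_0$, with coefficient sum at most $M_0$ and with no more aligned nodes than $g$, that agrees with $g$ outside a set $\mathcal E\supset Q^c$, where

$$\sqrt KM_0\tau\le1/20,\qquad \sqrt K(\sqrt K+AM_0)\,\gamma(\mathcal E)\le10^{-3}. \tag{11}$$

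In case a), take $g_0=g$, $M_0=M$, and $\mathcal E=Q^c$. In case b), Lemma 6 of the next section supplies $g_0$ with $M_0=\kappa M^4m^{1/4}e^{m/16}$ and $\gamma(\mathcal E)\le7M^2e^{-m/8}$. In both cases (11) follows from (7) and (8) when $\kappa_0$ is large.

By the definition of $\nu$, $\|(\Psi-g)1_Q\|_{L_2(\gamma)}\le\sqrt2/100$. In particular, $|\Psi-g_0|\le1$ at some point, and so $|\Psi-g_0|\le1+2\sqrt K+2AM_0$ everywhere. Apply the first bound in (10) off $\mathcal E$, and the second on $\mathcal E$, to obtain

$$[\Psi-g_0]\le\frac{5\sqrt2}{100}+\frac{57}{1000}<\frac16 . \tag{12}$$

Suppose now that $g$ has at most $KR/(10^4Am^2)$ aligned nodes. Let $I_j$ be the union of the exceptional sets in Lemma 5 for the nodes of $g_0$ aligned with $j$. Then $\sum_j|I_j|\le K/40$, and $|T(g_0)_j|\le M_0\tau$ off $I_j$. Since $R\ge20$, one has $\int_0^1|\cos Rt|\,dt\ge1/2$. By (9) and (11),

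$$[\Psi-g_0]\ge\frac1{2K}\sum_j\Big(\frac12-|I_j|\Big)-\sqrt KM_0\tau\ge\frac14-\frac1{80}-\frac1{20}>\frac16 .$$

This contradicts (12). □

*Proof of Theorem 3:* Put $M=\epsilon^{-\beta-3}$, $m=\lceil\kappa_0\ln M\rceil$, and $\eta=m^3\epsilon$. Take $\epsilon_0$ so small that $\eta\le1/2$, $m\ge34000$, and $\ln(1/\epsilon)\ge1$ for all $\epsilon\le\epsilon_0$. Unused coordinates of $x$ are set to zero. Note that $\Psi$ is a sum of sinusoids whose amplitudes total $\sqrt K$.

*The case $p\ge2$.* Set

$$r=\min\{d-1,\lfloor\eta^{-2}\rfloor\},\qquad R=4m\sqrt r,\qquad K=\lfloor1/(\eta^2r)\rfloor\ge1 .$$

Either $K=1$ or $r=d-1\ge32\ln(1/\epsilon)$, so (7) holds. The map

$$x=\left(\frac t{4m},\ \frac y{4mr^{1/p}}\right)$$

takes $Q$ into $B_p$. Let $\mu$ be the image of $\nu$, and let $f(x)=100\epsilon\Psi(t,y)$. The frequencies of $f$ have $l_q$ norm at most $4m(R+10\sqrt{mr})\le32m^2\sqrt r$. Its first moment is thus at most $3200\epsilon m^2\sqrt{Kr}\le\eta\sqrt{Kr}\le1$.

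Let $g$ be as in the theorem. If it has more than $M$ nodes, then $w(g)>\epsilon^{-3}$ and (2) holds. Otherwise Lemma 4 applies to $g/(100\epsilon)$, regarded as a function of $(t,y)$. Each aligned node has at least $r/2$ weights, so

$$w(g)\ge\frac{KRr}{2\cdot10^4Am^2}\ge\frac{\sqrt r}{\kappa m^7\epsilon^2}.$$

Since $\sqrt r\ge D/(2m^3)$, this proves (2) with $\alpha=10$.

*The case $p<2$.* Set

$$r=\lceil32\ln(1/\epsilon)\rceil,\qquad J=\min\{\lfloor d/2\rfloor,\lfloor\eta^{-q}\rfloor\},$$

$$R=10mJ^{1/q},\qquad K=\lfloor\eta^{-2}J^{-2/q}\rfloor\ge1 .$$

For $p=1$, read $J=\lfloor d/2\rfloor$ and $J^{1/q}=1$. Then (7) holds, $r\le m$, and $1+r+J\le d$.

Use the function and measure of Lemma 3, with $a=200\epsilon$, with $(t,y)$ distributed according to $\nu$, and with

$$z=\left(\frac t{8m},\ \frac y{8mr^{1/p}}\right).$$

The measure is supported in $B_p$. The frequencies of $f$ have $l_q$ norm at most

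$$8m(R+10\sqrt{mr})+\pi J^{1/q}\le170m^2J^{1/q}.$$

The first moment is therefore at most $34000\epsilon m^2\sqrt KJ^{1/q}\le1$.

By Lemma 3, at least three quarters of the networks $g_i$ are within $1/100$ of $\Psi$. Each of these has at least $KR/(10^4Am^2)$ nodes. This is immediate if it has more than $M\ge KR$ nodes, and otherwise it follows from Lemma 4. Summing over $i$ gives

$$w(g)\ge\frac{JKR}{\kappa m^2}\ge\frac{J^{1-1/q}}{\kappa m^7\epsilon^2}.$$

For $p=1$ this is (2). For $p>1$, use $J^{1-1/q}\ge D/(\kappa m^{3(q-1)})$. □

## VII. Refinement for Unrestricted Coefficients

Nearly coincident steps may have very large coefficients that almost cancel. The next lemma shows that such steps can be merged. The essential point is that merging at distance $\delta$ changes the network on a set of measure about $\delta$, while it leaves coefficients of size only about $\delta^{-1/2}$.

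*Lemma 6:* Under the hypotheses of Lemma 4 b), there is a step network $g_0$, using only hyperplanes of $g$, with coefficient sum at most $\kappa M^4m^{1/4}e^{m/16}$ and with

$$\gamma(Q^c\cup\{g\ne g_0\})\le7M^2e^{-m/8}.$$

The constant $\kappa$ is absolute.

*Proof:* Put $L=\sqrt m$ and $\delta=e^{-m/8}$. By (7), one may assume $L\ge2$ and $M^2\delta\le1/24$. With $z=(t,y)$, write the nodes as $1_{\{\ell_k\ge0\}}$, where $\ell_k(z)=u_k\cdot z-b_k$ and $|u_k|=1$. Affine functions are measured in the $L_2(\gamma')$ norm,

$$\|\ell\|^2=L^2|\nabla\ell|^2+\ell(0)^2 .$$

*Construction.* Join $k$ and $l$ if $\min_\pm\|\ell_k\pm\ell_l\|\le\delta$. Choose a root in each connected component. Replacing $\ell_k$ by $-\ell_k$ changes a step to one minus that step almost everywhere. After adjusting coefficients, signs may therefore be chosen along a spanning tree so that each $\ell_k$ is within $M\delta$ of its root.

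Call a component *remote* if its root has $|b|>L$. Form $g_0$ by replacing each node of a remote component by its value at the origin, and each other node by its root.

*The set on which the network changes.* A node in a remote component has $|b_k|\ge L-1/2$. It is changed on a set of $\gamma$ measure at most $e^{-m/4}$.

Consider any other component $\mathcal C$, with root $u\cdot z-b$. Write $z=X+vu$ with $X\perp u$. The variables $X$ and $v$ are independent under both Gaussian measures. For $k\in\mathcal C$, one has $u_k\cdot u\ge1/2$. So node $k$ switches from $0$ to $1$ at a point $v_k(X)$, where

$$|v_k-b|\le2|\ell_k(X+bu)|,$$

$$\ell_k(X+bu)=(u_k-u)\cdot X+b\,(u_k-u)\cdot u+(b-b_k).$$

Each of the last three terms has mean absolute value at most $M\delta$. Thus

$$E|v_k-b|\le6M\delta\quad\text{under both }\gamma\text{ and }\gamma'. \tag{13}$$

Under $\gamma$, the density of $v$ is at most one, so node $k$ differs from its root with probability at most $6M\delta$. Summing over the nodes and using (8) gives the stated bound on the measure.

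*The coefficients.* It remains to bound $c=\sum_{k\in\mathcal C}c_k$. For $k\in\mathcal C$ and $l\notin\mathcal C$, put $\theta=(u_l\cdot u)/(u_k\cdot u)$. The affine function $\Lambda_{kl}=\ell_l-\theta\ell_k$ depends only on $X$, and it equals $\ell_l(X+v_ku)$.

Comparison of gradients gives $\big||\theta|-1\big|\le\|\Lambda_{kl}\|/L$. Since $\|\ell_k\|\le2L$,

$$\delta<\min_\pm\|\ell_l\pm\ell_k\|\le3\|\Lambda_{kl}\|.$$

A Gaussian variable $\Lambda$, not necessarily centered, satisfies

$$P\{|\Lambda|\le x\}\le2x/\|\Lambda\|.$$

To see this, normalize $\|\Lambda\|=1$ and take $x<1/2$. If the standard deviation is at least $1/2$, the density is below one. Otherwise the mean is at distance at least $(\sqrt3-1)/2$ from $[-x,x]$, and the density on that interval is again below one. The case of zero variance is immediate.

Set $h=\delta/(48M^2)$. Under $\gamma'$, the probability that some $|\Lambda_{kl}|\le2h$ is at most $1/4$. By (13), the probability that some $|v_k-b|>1$ is also at most $1/4$.

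Fix $X$ outside these two events. Then no node outside $\mathcal C$ switches within distance $2h$ of any $v_k$. The union of the intervals $[v_k-h,v_k+h]$ has at most $M$ connected components, and the increments of $g$ across them add to $c$. One increment therefore has magnitude at least $|c|/M$.

The function $g$ is constant on the first and on the last open subinterval of length $h$ of that component. Hence $|g|\ge|c|/(2M)$ on an interval of length $h$ contained in $[-2L,2L]$. There the density of $v$ under $\gamma'$ exceeds $1/(19L)$. Integrating over $X$ and using (7) and (8) gives

$$\gamma'\big(Q\cap\{|g|\ge|c|/(2M)\}\big)\ge\frac h{38L}-\gamma'(Q^c)\ge\frac h{76L}.$$

On the other hand, $\int_Qg^2\,d\gamma'\le(\sqrt K+\sqrt2/100)^2\le4M$. It follows that $|c|\le\kappa M^{5/2}(L/\delta)^{1/2}$. There are at most $M$ components, which completes the proof. □

## VIII. Comparison with Sinusoidal Nodes

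It is remarked in [1, Section II] that sinusoids should serve at least as well as sigmoids for this class. When weights are counted in high dimensions, they are better than the sigmoids of Theorem 3 by a power of $\epsilon$.

*Theorem 4:* Let $p\ge2$ and $0<\epsilon\le1/2$. For every $d$, every $f\in\Gamma_p$, and every $\mu$, there is a network (1) with $\phi=\cos$, error at most $\epsilon$, and

$$w(g)\le\kappa\epsilon^{-2}\ln^2(1/\epsilon).$$

*Proof:* Draw $(\omega,\theta)$ as in (6), and let $m=\lceil\log_2(1/\epsilon)\rceil$. For $0\le l\le m$, draw $\omega^{(l)}$ independently by the first construction of Lemma 2, after the reduction to $p=2$, with $J=2^lR^2$. By (4), $\omega^{(l)}\cdot x$ has mean $\omega\cdot x$ and variance at most $4\cdot2^{-l}$. Put

$$Y_0=\cos(\omega^{(0)}\cdot x+\theta),\qquad Y_l=\cos(\omega^{(l)}\cdot x+\theta)-\cos(\omega^{(l-1)}\cdot x+\theta).$$

Given $(\omega,\theta)$, one has $EY_l^2\le\kappa2^{-l}$, and $\sum_lEY_l$ is within $2\epsilon$ of $\cos(\omega\cdot x+\theta)$.

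Take conditionally independent $Z_l\in\{0,1\}$ with means $2^{-l}R^{-2}$, and set $G=VR\sum_l2^lZ_lY_l$. Then $|c+EG-f|\le2V\epsilon$ and $Ew(G)\le2(m+1)$. In $EG^2$, each diagonal term is at most $\kappa$, and the remaining terms total at most $\kappa(\sum_l2^{-l/2})^2$. Thus $EG^2\le\kappa m$. Average $\lceil m\epsilon^{-2}\rceil$ copies and conclude as in Theorem 1. □

The lower bounds of Theorems 2 and 3 thus depend on the shape of the nodes, and not only on the size of $\Gamma_p$. Some assumption on the sigmoid is necessary. A sigmoid that equals $1+2^{-j}\cos z$ on the $j$th of a sequence of intervals with lengths tending to infinity can reproduce any sinusoidal node on $B_p$. For that sigmoid, the conclusion of Theorem 2 fails at $p=2$.

## IX. Conclusion

On the Euclidean ball and the cube, integrated squared error $O(1/n)$ is attained with $n\sqrt{\min\{d,n\}}$ weights, apart from logarithmic factors. Once $d$ exceeds a multiple of $\ln n$, this is best possible up to such factors, in the worst case over input distributions. The lower bound covers all step networks, and regular sigmoidal networks with polynomially bounded coefficient sums. For $1\le p\le2$ the factor $\sqrt d$ becomes $d^{1/p}$, so the count $nd$ of [1] is essentially sharp on the $l_1$ ball.

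Two questions are not settled here. One is the exact power of the logarithm outside the range of Theorem 2. The other is whether logistic networks can do better with superpolynomial coefficients.
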